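# Public Wi-Fi Monetization with Multi-Dimensional Types: Equilibrium and Tight Revenue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Cheung, Gao, and Huang modeled advertising sponsored Wi-Fi as a three-stage Stackelberg game among an ad platform, venue owners (VOs), mobile users (MUs), and advertisers (ADs). They solved it for uniformly distributed one-dimensional types, and left general distributions, multi-dimensional types, and auctions open. We solve the game when MUs differ in valuation, ad aversion, and activity, and ADs differ in profit and popularity. Apart from finite means, we assume only that an MU's activity is independent of its cost of watching ads. The Wi-Fi price is then non-decreasing in the advertising concentration level, and both the Wi-Fi price and the advertising price are non-increasing in the visiting frequency. The advertising price can fall with concentration, and we characterize when it does. For uniform valuations and independent ad aversions that differ by a factor of at most $\kappa$, we find the exact worst case of the platform's equilibrium share when its cap on that share is close to one. This share decreases from $2/3$ to $1/2$ as $\kappa$ grows. Finally, consider Poisson visits, ADs with i.i.d. private values and no budgets, and a capacity constraint in expectation. We show that no auction earns more than $1+e$ times the best posted advertising price, and that this factor is tight.

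**Index Terms.** Wi-Fi advertising, Stackelberg game, revenue sharing, multi-dimensional types, auctions.

## I. Introduction

### A. Motivations

A venue with a public hotspot can earn money in two ways. It can charge MUs for *premium access*, or it can offer *advertising sponsored access* and sell the resulting ad spaces. In the second case, an ad platform keeps a fraction of the ADs' payments.

Yu *et al.* [1] derived the subgame perfect equilibrium of this market and reached three main conclusions:

1. The advertising price depends on neither the sharing policy nor the Wi-Fi price.
2. Both prices are non-decreasing in the advertising concentration level and non-increasing in the visiting frequency.
3. The platform keeps at least two thirds of the advertising revenue, and at least half of the MUs watch ads.

Their derivation uses uniform valuations, a common ad aversion, a common visiting rate, a common AD profit, and an exponential popularity profile. The last two conclusions are proved for infinitely many ADs. A footnote in [1] states without proof that other valuation distributions give the same main conclusions, and the paper closes by listing general distributions, multi-dimensional types, and auctions as future work.

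With general types, the VO's and the platform's objectives need not be concave, and the equilibrium can jump. It is therefore unclear which conclusions belong to the market and which belong to the functional forms.

### B. Contributions

We keep the game of [1] and enlarge its type spaces. Our standing assumption is that an MU's activity is independent of its cost of watching ads.

- *Equilibrium for general types.* We characterize the equilibrium for arbitrary distributions with finite means, in finite and infinite advertising markets. The standing assumption is necessary and sufficient for the advertising price to be independent of the Wi-Fi price in every advertising market (Propositions 1, 3, and 4).

- *Impacts of parameters.* Three of the four price monotonicity results of [1] hold for all these distributions. The fourth, that the advertising price rises with concentration, holds if and only if the advertising revenue curve is strictly increasing up to its first global maximum (Propositions 7 and 8).

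- *Tight bound on the platform's share.* For uniform valuations and independent ad aversions within a factor $\kappa$, we replace the constant $2/3$ by an explicit function $\underline\delta(\kappa)$. It is the exact worst case when the cap on the platform's share is close to one. It also holds when one sharing ratio serves many VOs, a case treated only numerically in [1] (Proposition 5).

- *Auctions.* Let ADs have i.i.d. private values and no budgets, and let capacity be met in expectation. We find the exact worst-case gain of auctions over posted prices for Poisson and negative binomial visits. We also solve the optimal auction for the market of [1] (Proposition 2).

- *Social welfare.* Experiments in [1] indicate that welfare never falls with concentration. We prove this when ad costs have a non-increasing density and a non-decreasing hazard rate, which covers [1]. We show that it can fail with two levels of ad aversion (Proposition 6).

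### C. Related Work

The closest work is [1], whose popularity profile follows Bergemann and Bonatti [2]. Yu, Wei, and Berry [3] allowed general valuations in a related data rewarding market, with homogeneous ADs and no ad platform. They observed that the advertising price depends on how ad views are spread over users, an effect that also drives Proposition 1(ii). Ichihashi, Jeon, and Kim [4] and Paramahamsa [5] studied the screening of users with ads. They take advertising revenue as given and have no revenue sharing stage.

Caragiannis, Jiang, and Kerentzis [6] bounded the revenue gap of linear pricing for a divisible item, under regularity and in terms of a curvature parameter. Their model has more general buyers and a hard capacity. Our bound concerns one reach function at a time, needs no regularity of values, and has an exact constant.

Several of our tools are standard. We use Myerson's payment formula [7], the unit-by-unit decomposition of a tariff [6], [8], and revealed-preference comparative statics [9]. Stage I is a linear contract problem in the sense of [10]. The bound of one half on the sponsored fraction is the classical output bound for a monopolist with convex demand [11].

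## II. System Model

### A. Ad Platform and VO

The platform keeps a fraction $\delta\in[0,1-\epsilon]$ of the advertising revenue, where $\epsilon\in[0,1/3)$ is fixed. The VO charges $p_f\in[0,\infty]$ per time segment of premium access and $p_a$ per ad space. Each sponsored segment creates one ad space.

### B. MUs' Access Choices

There are $N$ MUs. An MU has a valuation $\theta\ge0$, an ad aversion $\beta\in(0,1]$, and an activity $\ell>0$, with $\mathbb E[\ell]=1$ and $\mathbb E[\ell\theta]<\infty$. It demands a Poisson number of segments with mean $\lambda\ell$, where $\lambda>0$ is the *visiting frequency*.

A premium segment gives the MU payoff $\theta-p_f$, and a sponsored segment gives $\theta(1-\beta)$. We call $x=\beta\theta$ the MU's *ad cost* and write $D(p)=\Pr(x\ge p)$.

**Assumption 1.** The activity $\ell$ is independent of the ad cost $x$.

This assumption is in force everywhere except in Proposition 1(ii). It allows any dependence between $\theta$ and $\beta$.

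### C. ADs' Advertising Model

An AD has a unit profit $a$ and a popularity $s$, the fraction of MUs interested in its product. An interested MU buys if it has seen the ad at least once. Only the *value* $v=as$ enters the AD's payoff, so any joint distribution of $(a,s)$ is allowed.

We describe the ADs by a measure $\mu$ on values in $(0,\infty)$, with $0<\int v\,d\mu<\infty$. It represents either a continuum of ADs or $M$ ADs with i.i.d. values of law $\mu/M$.

At *concentration level* $\gamma>0$, values are multiplied by $\gamma$ and masses are divided by $\gamma$. We denote the resulting measure by $\mu_\gamma$. This changes a popularity profile $s(\sigma)$ into $\gamma s(\gamma\sigma)$, just as $\gamma$ changes $e^{-\sigma}$ into $\gamma e^{-\gamma\sigma}$ in [1].

An AD that buys a fraction $y/\lambda$ of the ad spaces has payoff

$$N\,\mathbb E\big[\,v(1-e^{-\ell y})-p_a\ell y\;;\ \text{the MU is sponsored}\,\big].\tag{1}$$

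As in [1], $y$ ranges over $[0,\infty)$ and capacity is imposed on expected total sales: $\int y\,d\mu_\gamma\le\lambda$. The *reach function* is

$$\nu(y)=\mathbb E[1-e^{-\ell y}].$$

Its derivative is continuous and decreases strictly from $1$ to $0$.

The *benchmark market* has $\ell\equiv1$ and $\mu(dv)=\eta\,dv/v$ on $(0,a]$. Together with a uniform $\theta$ and a constant $\beta$, it is the large-market model of [1].

### D. Three-Stage Stackelberg Game

The platform chooses $\delta$ in Stage I. The VO chooses $(p_f,p_a)$ in Stage II. MUs and ADs respond in Stage III.

We fix the following tie rules. An indifferent MU chooses premium access. The VO uses its highest optimal Wi-Fi price, and the highest advertising price that maximizes advertising revenue per sponsored MU. The platform may use any optimal policy, but uses the same one in identical Stage I problems. "Equilibrium" means subgame perfect equilibrium under these rules.

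## III. Stage III: MUs' Access and ADs' Advertising

An MU chooses sponsored access exactly when $x<p_f$. The sponsored fraction is therefore $\varphi_a=1-D(p_f)$.

By Assumption 1, the payoff (1) equals $N\varphi_a[v\nu(y)-p_ay]$. An AD thus buys $y=(\nu')^{-1}(p_a/v)$ if $v>p_a$, and nothing otherwise. At $\gamma=1$, total demand per sponsored MU is

$$X(p)=\int_{v>p}(\nu')^{-1}(p/v)\,d\mu(v).$$

At a general concentration level, it is $X(p/\gamma)/\gamma$.

## IV. Stage II: VO's Wi-Fi and Advertising Pricing

### A. VO's Optimal Advertising Price

**Problem 1.** The VO maximizes $p_aX(p_a/\gamma)/\gamma$ subject to $X(p_a/\gamma)\le\gamma\lambda$.

Let $P$ be the inverse of $X$, and let $R(c)=cP(c)$ be the *advertising revenue curve*. Define

$$G(k)=\max_{0<c\le k}R(c),$$

and let $c(k)$ be the smallest maximizer. All proofs are in the appendix.

**Proposition 1 (Advertising price).**

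(i) The functions above are well defined, and $G$ and $c$ are non-decreasing. The optimal advertising price and the advertising revenue per sponsored segment are

$$p_a^*=\gamma P\big(c(\gamma\lambda)\big),\qquad r=\frac{G(\gamma\lambda)}{\lambda}.\tag{2}$$

Neither depends on $\delta$ or $p_f$.

(ii) If Assumption 1 fails, there is an AD population for which the optimal advertising price differs between two Wi-Fi prices with $\varphi_a>0$.

In the benchmark market, $P(c)=ae^{-\sqrt{2c/\eta}}$ and $c(k)=\min\{k,2\eta\}$. Then (2) reduces to Proposition 2 of [1].

### B. VO's Optimal Auction

Suppose now that the VO may use any *mechanism*. An AD that reports $v$ receives a possibly random $y$ and pays $N\varphi_at(v)$ in expectation. Truthful reporting must be optimal and give a non-negative expected payoff, and expected sales must respect the capacity.

Any Bayes–Nash equilibrium of a feasible auction with voluntary participation yields such a mechanism, after averaging over ADs with the same value. Let $\widehat G(k)$ be the supremum of $\int t\,d\mu$ over mechanisms for $\mu$ with capacity $k$. Put $\omega=\max_y y\nu'(y)$.

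**Proposition 2 (Auctions).**

(i) An optimal mechanism exists and does not depend on $\delta$ or $p_f$. It gives $r=\widehat G(\gamma\lambda)/\lambda$. The function $\widehat G(k)$ is non-decreasing, and $\widehat G(k)/k$ is non-increasing.

(ii) If $1/\nu'$ is convex, then for every $\mu$ and $k$,

$$G(k)\le\widehat G(k)\le\Big(1+\frac1\omega\Big)G(k).\tag{3}$$

For each such $\nu$, the factor $1+1/\omega$ is the best possible.

(iii) In the benchmark market, $\widehat G(k)=a\eta T^2e^{-T}$, where $T\in(0,1)$ is the unique solution of

$$\frac{T^2}{2}-T-\ln(1-T)=\frac k\eta.\tag{4}$$

For Poisson visits, $1/\nu'(y)=e^y$ and the factor is $1+e$. If $\ell$ is gamma distributed with shape $n$, visits are negative binomial and $1/\nu'(y)=(1+y/n)^{n+1}$. The factor is then $1+(1+1/n)^{n+1}$.

The rest of the game sees the advertising market only through $r$. Hence Propositions 3–5 hold for both posted prices and optimal mechanisms.

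### C. VO's Optimal Wi-Fi Price

Let $w=(1-\delta)r$ be the VO's income per sponsored segment. We call $w$ the platform's *offer*. The VO's total revenue is $\lambda N[w+(p_f-w)D(p_f)]$.

**Problem 2.** The VO solves $\pi(w)=\max_{p\in[0,\infty]}(p-w)D(p)$, where $p=\infty$ has value zero.

**Proposition 3 (Wi-Fi price under $\delta$).** Problem 2 has a highest solution $p(w)$, which is non-decreasing in $w$. The sponsored fraction $S(w)=1-D(p(w))$ is non-decreasing and right-continuous. It equals $1+\pi'_+(w)$, where $\pi'_+$ is the right derivative.

## V. Stage I: Ad Platform's Revenue Sharing

### A. Equilibrium Characterization

**Problem 3.** The platform maximizes $(r-w)S(w)$ over $w\in[\epsilon r,r]$.

**Proposition 4 (Equilibrium).** An equilibrium exists. The equilibrium outcomes are given by (2) and

$$\delta^*=1-\frac{w^*}{r},\qquad p_f^*=p(w^*),\qquad\varphi_a^*=S(w^*),$$

where $w^*$ solves Problem 3. For fixed $D$ and $r<r'$, every equilibrium at $r'$ has $p_f^*$ and $\varphi_a^*$ at least as large as every equilibrium at $r$.

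If $x$ is uniform on $[0,b]$, then $S(w)=\min\{1,(1+w/b)/2\}$ and

$$w^*=\max\big\{\epsilon r,\ \min\{b,(r-b)/2\}\big\}.$$

This recovers Propositions 4 and 5 of [1], whose equilibrium indicator is $\Omega=b/r$.

### B. Tight Bound on the Sharing Ratio

We now also allow one sharing ratio to serve a population of VOs. The VOs may differ in $N$, $\lambda$, and their type distributions, provided $\mathbb E[\lambda Nr]<\infty$.

**Problem 4.** The platform maximizes $\delta\,\Phi(\delta)$ over $\delta\in[0,1-\epsilon]$, where

$$\Phi(\delta)=\mathbb E\big[\lambda Nr\,S((1-\delta)r)\big]$$

and the expectation is over VOs.

Problem 3 is the case of one VO. For $\kappa\ge1$ and $d=\kappa-1$, define

$$\Lambda(\kappa)=\min_{\substack{0\le z\le1\\ dz<1}}\frac{\Big(\sqrt{2+dz^2(1-z)}-\sqrt{dz(1-z^2)}\Big)^2}{1-dz},\qquad\underline\delta(\kappa)=\frac{\Lambda(\kappa)}{1+\Lambda(\kappa)}.\tag{5}$$

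**Proposition 5 (Platform's share).** Problem 4 has a solution. Let $\delta^*$ be any solution.

(i) If $x$ has a non-increasing density on $(0,\infty)$ at every venue, then $\varphi_a^*\ge1/2$ at every venue and $\delta^*\ge(1-\epsilon)/2$.

(ii) Suppose that at every venue $\theta$ is uniform on $[0,\theta_{\max}]$ and independent of $\beta$, and that $\beta$ lies in an interval $[\beta_0,\kappa\beta_0]$. Then

$$\delta^*\ge(1-\epsilon)\,\underline\delta(\kappa).$$

Moreover, $\delta^*\ge\underline\delta(\kappa)$ if $\kappa=1$, or if $\epsilon$ is below a positive threshold that depends only on $\kappa$.

(iii) For every $\kappa>1$, some single venue satisfying (ii), with two values of $\beta$, has an equilibrium share of at most $\underline\delta(\kappa)$.

(iv) The function $\underline\delta$ decreases strictly from $\underline\delta(1)=2/3$ to the limit $1/2$. As $\kappa\downarrow1$,

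$$\underline\delta(\kappa)=\frac23-\frac{4}{3^{11/4}}\sqrt{\kappa-1}+O(\kappa-1).$$

The bound of [1] is the case of one VO and $\kappa=1$. Part (iv) shows that this bound is sensitive to heterogeneity: a small spread in ad aversion lowers it by the order of the square root of the spread.

## VI. Social Welfare Analysis

Consider posted advertising prices. The ADs' total payoff per sponsored segment is

$$\iota=\frac1\lambda\int\max_{y\ge0}\big[v\nu(y)-P(c(\gamma\lambda))\,y\big]\,d\mu(v).$$

Payments cancel in the sum of all payoffs, so the social welfare is

$$\mathrm{SW}=\lambda N\Big(\mathbb E[\ell\theta]-\mathbb E[x;\,x<p_f^*]+\varphi_a^*(r+\iota)\Big).\tag{6}$$

**Proposition 6 (Social welfare).**

(i) If $x$ has a non-increasing density on $(0,\infty)$ and a non-decreasing hazard rate, then $\mathrm{SW}$ is non-decreasing in $\gamma$ for every AD population.

(ii) There are markets with uniform $\theta$ and an independent two-valued $\beta$ in which a higher $\gamma$ gives strictly lower $\mathrm{SW}$.

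In (ii), a small gain in advertising revenue makes the VO stop serving a whole class of MUs with premium access. Those MUs lose more than the other parties gain.

## VII. Impact of System Parameters

Let $c_{\rm m}$ be the smallest global maximizer of $R$.

**Proposition 7 (Concentration level $\gamma$).**

(i) Under posted prices or optimal mechanisms, $p_f^*$ and $\varphi_a^*$ are non-decreasing in $\gamma$.

(ii) The price $p_a^*$ is non-decreasing in $\gamma\in(0,\infty)$ if and only if $R$ is strictly increasing on $(0,c_{\rm m}]$. In that case $p_a^*$ is strictly increasing.

**Proposition 8 (Visiting frequency $\lambda$).** Under posted prices or optimal mechanisms, $p_f^*$ and $\varphi_a^*$ are non-increasing in $\lambda$. Under posted prices, so is $p_a^*$.

## VIII. Numerical Examples

### A. Platform's Share

Evaluating (5) gives the following rounded values.

| $\kappa$ | $1$ | $1.1$ | $2$ | $5$ | $\to\infty$ |
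|---|---|---|---|---|---|
| $\underline\delta(\kappa)$ | $0.667$ | $0.612$ | $0.544$ | $0.514$ | $0.5$ |

For a concrete venue, take $\epsilon=0.01$, $r=15$, and $\theta$ uniform on $[0,20]$. Independently, let $\beta=0.5$ with probability $5/8$ and $\beta=0.9$ otherwise.

Then $S(w)=1/2+w/24$ for $w<6$, and $S(w)=13/16+w/96$ for $6\le w\le18$. The unique equilibrium has $w^*=6$, $\delta^*=3/5$, and $p_f^*=12$. Replacing $\beta$ by its mean would predict $\delta^*=14/15$ and $p_f^*=7$.

### B. Advertising Price

Let $\ell\equiv1$ and $\lambda=30$, and let $\mu$ have mass $1$ at $e^3$ and mass $29$ at $1$. Then $P(c)=e^{3-c}$ for $c\le3$, and $P(c)=e^{-(c-3)/30}$ for $c\ge3$.

At $\gamma=0.2$, only the high-value ADs buy, and $p_a^*=e^2/5\approx1.48$. At $\gamma=1$, all ADs buy, and $p_a^*=e^{-0.9}\approx0.41$. The advertising price thus falls as concentration rises.

## IX. Conclusion

We solved the Wi-Fi monetization game for multi-dimensional types, assuming that activity is independent of ad cost. The Wi-Fi price responds to concentration and visiting frequency as in [1] for all such distributions. The two-thirds share and the effects of concentration on the advertising price and on welfare depend on the distributions. We gave a tight bound, an exact condition, and a sufficient condition for them, respectively.

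Two cases remain open. We did not treat advertising budgets. When activity and ad cost are dependent, we showed that the two pricing problems can be coupled, but did not solve the coupled game.

## Appendix

### A. Proof of Proposition 1

*Part (i).* We have $pX(p)=\int v\,g(p/v)\,d\mu$, where $g(u)=u(\nu')^{-1}(u)$ for $u<1$ and $g(u)=0$ otherwise. Since $y\nu'(y)=\mathbb E[\ell ye^{-\ell y}]$, the function $g$ is continuous, is bounded by $1/e$, and tends to $0$ as $u\downarrow0$. By dominated convergence, $pX(p)$ is continuous and tends to $0$ as $p\downarrow0$ and as $p\to\infty$.

Also, $X$ is strictly decreasing where it is positive, and $X(0+)=\infty$. Hence $P$ is continuous and strictly decreasing on $(0,\infty)$, and $R$ is continuous and positive with $R(0+)=R(\infty)=0$. So $G$, $c$, and $c_{\rm m}$ exist.

For $k<k'$, either $G(k')=G(k)$ and $c(k')=c(k)$, or $G(k')>G(k)$ and $c(k')>k$. Thus $G$ and $c$ are non-decreasing. Substituting $p_a=\gamma P(c)$ turns Problem 1 into maximizing $R(c)$ over $c\le\gamma\lambda$, which gives (2).

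*Part (ii).* For a Wi-Fi price $p$ with $\Pr(x<p)>0$, let

$$h_p(y)=\frac{\mathbb E[\ell e^{-\ell y};\,x<p]}{\mathbb E[\ell;\,x<p]}.$$

Let $\mu_\gamma$ have mass $n$ at $v=1$. By (1), each AD buys the $y$ with $h_p(y)=p_a$. The VO therefore maximizes $yh_p(y)$ over $y\le\lambda/n$. By dominated convergence, the derivative of $yh_p(y)$ tends to $1$ as $y\downarrow0$. So for all large real $n$, the optimal price is $h_p(\lambda/n)$.

Suppose that for every $n$ the optimal price does not depend on $p$. Then $h_p=h_\infty$ on an interval, and hence on $(0,\infty)$ by analyticity. By uniqueness of Laplace transforms, the size-biased law of $\ell$ is unchanged by conditioning on $x<p$. Since $\ell>0$, the same holds for the law of $\ell$ itself. As $p$ is arbitrary, Assumption 1 holds. ∎

### B. Proof of Proposition 2

*Reduction to tariffs.* Fix a mechanism for $\mu$ with capacity $k$. Replace the lottery of type $v$ by the number $y(v)\in[0,\infty]$ with the same expected reach. By Jensen's inequality, this uses no more capacity. Incentive compatibility makes $y$ non-decreasing. Define

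$$\tau(u)=\inf\{v:y(v)>u\},\qquad q(u)=\mu\{v:y(v)>u\}.$$

For all $v\ge0$, let

$$U(v)=\max\Big\{0,\ \sup_{v'}\big[v\nu(y(v'))-t(v')\big]\Big\}.$$

This function is convex, non-negative, and non-decreasing. At each type $v$, it equals the truthful payoff and has subgradient $\nu(y(v))$. Hence $U'(v)\ge\int\nu'(u)\mathbf 1\{\tau(u)<v\}\,du$ almost everywhere. Integrating gives $U(v)\ge\int\nu'(u)(v-\tau(u))_+\,du$. Therefore

$$t(v)=v\nu(y(v))-U(v)\le\bar t(v):=\int_0^{y(v)}\tau(u)\nu'(u)\,du\le v.$$

The pair $(y,\bar t)$ is itself a mechanism, because $\tau(u)\le v$ for $u<y(v)$ and $\tau(u)\ge v$ for $u\ge y(v)$. By Tonelli's theorem, with $0\cdot\infty=0$,

$$\int\bar t\,d\mu=\int_0^\infty\nu'(u)\tau(u)q(u)\,du,\qquad\int_0^\infty q(u)\,du\le k.\tag{7}$$

Also, $q(u)\le\mu([\tau(u),\infty))$.

*Part (i).* Take a maximizing sequence of mechanisms $(y_n,\bar t_n)$. These functions are monotone, so Helly's theorem gives a pointwise convergent subsequence. The incentive and participation constraints pass to the limit. Fatou's lemma preserves the capacity constraint. Revenues converge because $0\le\bar t_n(v)\le v$. Thus the supremum is attained.

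Dividing values and payments by $\gamma$ maps mechanisms for $\mu_\gamma$ with capacity $\lambda$ bijectively to mechanisms for $\mu$ with capacity $\gamma\lambda$. This map preserves revenue, so $r=\widehat G(\gamma\lambda)/\lambda$. The optimization involves neither $\delta$ nor $p_f$.

Clearly $\widehat G$ is non-decreasing. For $k<k'$, running a mechanism of capacity $k'$ with probability $k/k'$ shows that $\widehat G(k)/k\ge\widehat G(k')/k'$.

*Part (ii).* A posted price is a mechanism, so $G\le\widehat G$.

For the upper bound, let $y_*$ attain $\omega$. Fix $u>0$ with $q=q(u)>0$ and $\tau=\tau(u)>0$. At the price $\tau\nu'(y)$, every AD with $v\ge\tau$ buys at least $y$. Hence $P(qy)\ge\tau\nu'(y)$, and

$$G(k)\ge\tau q\,y\nu'(y)\qquad\text{whenever }0<qy\le k.$$

If $qy_*\le k$, this gives $\tau q\le G(k)/\omega$. Otherwise take $y=k/q<y_*$. Convexity of $1/\nu'$ gives $1/\nu'(y)\le1+y/\omega$, so

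$$\tau q\le\frac{G(k)}{y\nu'(y)}\le G(k)\Big(\frac qk+\frac1\omega\Big).$$

The last bound holds in both cases. Insert it into (7), and use $\nu'\le1$ and $\int\nu'=1$. This proves (3).

For tightness, take $k=1$ and a small $\xi>0$. Let $\mu$ have mass $1/\xi$ at value $1$ and mass $\xi$ at value $v_H=1/(\omega\xi)$. A feasible price below $1$ earns at most $1$. A price of at least $1$ attracts only the high type and earns at most $\xi v_H\omega=1$. So $G(1)\le1$.

Now offer two options:

- $y_L=\xi(1-\sqrt\xi)$, for the payment $\nu(y_L)$;
- $y_H=\xi^{-1/2}$, for the payment $\nu(y_L)+v_H(\nu(y_H)-\nu(y_L))$.

It is optimal for the low type to take the first and for the high type to take the second. Total sales equal $1$. Revenue is at least

$$\frac{\nu(y_L)}\xi+\frac{\nu(y_H)-\nu(y_L)}\omega,$$

which tends to $1+1/\omega$ as $\xi\downarrow0$.

*Part (iii).* Write $q(u)=\eta j(u)$. Where $j>0$, the bound $q\le\mu([\tau,\infty))$ gives $\tau\le ae^{-j}$. By (7), revenue is at most $a\eta\int e^{-u}je^{-j}\,du$, subject to $\int j\,du\le k/\eta$.

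Use the Lagrange multiplier $(1-T)e^{-T}$. The function $(1-j)e^{-j}$ decreases on $[0,1]$ and is negative afterwards. So the pointwise maximizer of the Lagrangian is the inverse of

$$u(j)=T-j+\ln\frac{1-j}{1-T},\qquad0\le j\le T,$$

extended by $j=0$ for $u>u(0)$. It satisfies

$$\int j\,du=\int_0^Tu(j)\,dj=\frac{T^2}2-T-\ln(1-T).$$

This expression increases from $0$ to $\infty$ on $(0,1)$, so (4) has a unique solution. At that solution the constraint holds with equality, and the optimal value is

$$a\eta\int_0^T(1-j)e^{-j}\big(1-e^{-u(j)}\big)\,dj=a\eta T^2e^{-T}.$$

It is attained by $y(v)=u(\ln(a/v))$ for $v\ge ae^{-T}$ and $y(v)=0$ otherwise, with the payments $\bar t$. ∎

### C. Proof of Proposition 3

The function $D$ is upper semicontinuous, and $pD(p)\to0$ because $\mathbb E[x]<\infty$. So $(p-w)D(p)$ is upper semicontinuous on the compact set $[w,\infty]$. Prices below $w$ earn at most zero. Hence a highest maximizer exists, and it equals $\infty$ exactly when $\pi(w)=0$.

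For $w<w'$, adding the two optimality inequalities gives $D(p(w'))\le D(p(w))$. So $S$ is non-decreasing.

If $S(w)=S(w')<1$, then $p(w)=p(w')$, since the higher of two prices with the same positive demand is strictly better. If $S(w)=S(w')=1$, both prices are $\infty$. Thus the optimal price is a non-decreasing function of $S$, and hence of $w$.

The function $\pi$ is convex and $1$-Lipschitz, with subgradient $-D(p(w))$ at $w$. Let $w_n\downarrow w$. Then $p(w_n)$ decreases to a price that is at least $p(w)$. By upper semicontinuity this price is optimal at $w$, so it equals $p(w)$.

If $\pi(w)>0$, it follows that $D(p(w_n))=\pi(w_n)/(p(w_n)-w_n)\to D(p(w))$. If $\pi(w)=0$, all these demands are zero. So $S$ is right-continuous, and $S=1+\pi'_+$. ∎

### D. Proof of Proposition 4

By Proposition 3, $(r-w)S(w)$ is upper semicontinuous on $[\epsilon r,r]$ and attains its maximum. Backward induction gives the characterization.

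Let $w$ and $w'$ be optimal at $r$ and $r'>r$, and suppose $S(w')<S(w)$. Then $\epsilon r\le\epsilon r'\le w'<w\le r$, so both offers are feasible in both problems. Adding the optimality inequalities gives $(r'-r)(S(w')-S(w))\ge0$, a contradiction.

Hence $S(w')\ge S(w)$. By Appendix C, $p(w')\ge p(w)$. ∎

### E. Proof of Proposition 5

By dominated convergence, $\Phi$ is non-increasing and left-continuous. So $\delta\Phi(\delta)$ attains its maximum.

*Step 1: Supporting lines and part (i).* A non-increasing density makes $D$ convex. In part (ii), $D(t)=\mathbb E(1-t/Y)_+$ with $Y=\beta\theta_{\max}$, which is also convex.

Suppose $\pi(w)>0$, and put $q=1-S(w)$. The hyperbola $\pi(w)/(t-w)$ lies above $D$ for $t>w$ and touches it at $p(w)$. A supporting line $A-Bt$ of $D$ at $p(w)$ is therefore tangent to this hyperbola. Hence

$$B=\frac{q^2}{\pi(w)},\qquad A=2q+Bw\le D(0)=1.\tag{8}$$

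Thus $S(w)\ge1/2$. This also holds when $\pi(w)=0$, since then $S(w)=1$. Consequently $\Phi(1-\epsilon)\ge\Phi(\delta^*)/2>0$. Comparing $\delta^*$ with $1-\epsilon$ proves (i).

*Step 2: Response to lower offers.* Fix a venue and an offer $w>0$. A change of the monetary unit multiplies $w$ and $\pi(w)$ by the same factor. We choose the unit so that $w+2\sqrt{\pi(w)}=1$.

If a line $A'-B't$ with $B'>0$ lies below $D$, then $\pi(w)\ge(A'-B'w)_+^2/(4B')$. Equivalently,

$$A'\le B'w+(1-w)\sqrt{B'}.\tag{9}$$

We claim that

$$S(w')\ge\frac{1+w'}2\qquad\text{for }0\le w'\le w.\tag{10}$$

This is clear if $\pi(w')=0$. Otherwise take the supporting line from (8) at $w'$, for which $2(1-S(w'))=A'-B'w'$. If $B'\ge1$, this is at most $1-w'$ because $A'\le1$. If $B'<1$, then by (9) it is at most $B'(w-w')+(1-w)\sqrt{B'}\le1-w'$. This proves (10).

If $w<1$, put $z=\sqrt B$ for the supporting line at $w$. By (8), $q=z(1-w)/2$ and $A=z(1-w)+z^2w\le1$, so $0<z\le1$. Then

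$$2S(w)=1+w+J,\qquad J=(1-z)(1-w).\tag{11}$$

If $w=1$, the first identity in (11) holds with $J=0$.

*Step 3: Effect of bounded heterogeneity.* Let $Y\in[b,\kappa b]$ in the new unit, and suppose $J>0$. The line $1-\mathbb E[1/Y]\,t$ lies below $D$ and equals $D$ on $[0,b]$. By (9), $\mathbb E[1/Y]\ge1$. Hence

$$A-z^2b\le D(b)\le1-b,\qquad A-z^2\kappa b\le D(\kappa b)=0.$$

Since $1-A=(1-z)(1+wz)$, these inequalities give

$$b\le\frac{1+wz}{1+z},\qquad\kappa b\ge w+\frac{1-w}z.$$

Dividing one by the other yields

$$1-w\le dz(1+wz).\tag{12}$$

In particular, $J=0$ when $\kappa=1$.

For $\kappa>1$, lower $z$ until (12) becomes an equality. This keeps $w$ fixed and does not decrease $J$. The resulting point lies on the curve

$$w=\frac{1-dz}{1+dz^2},\qquad J=\frac{dz(1-z^2)}{1+dz^2},\qquad0\le z\le1,\quad dz<1.\tag{13}$$

Along this curve, $w$ is strictly decreasing in $z$. For $z>0$, differentiation gives

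$$\frac{dJ}{dw}=-1+z+\frac{(1+z)(1+dz^2)}{1/z+2-dz}.$$

The right side exceeds $-1$ and increases with $z$. So $J$ is a concave function of $w$ along the curve.

*Step 4: One deviation for all venues.* Let $\kappa>1$, and define

$$\psi(\alpha,w,J)=\frac{\alpha(1+w-\alpha w)}{J+\alpha w}.$$

For $J>0$, the substitution $u=J+\alpha w$ gives

$$w\psi=1+w+2J-u-\frac{J(1+w+J)}u.$$

The AM–GM inequality then yields

$$\max_{\alpha>0}\psi=\Psi(w,J):=\frac{\big(\sqrt{1+w+J}-\sqrt J\big)^2}{w}.\tag{14}$$

On the curve (13), $\Psi$ is the function minimized in (5). It equals $2$ at $z=0$ and is below $2$ for small $z>0$. At the right end of its domain it exceeds $2$ or diverges. So its minimum $\Lambda=\Lambda(\kappa)$ is attained at an interior point $z_0$. Let $(w_0,J_0)$ be that point of the curve, and let $\alpha$ attain (14) there.

Along the curve, $\psi(\alpha,\cdot,\cdot)\le\Psi$, with equality at $w_0$. Both functions therefore have derivative zero at $w_0$. It follows that the convex function

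$$H(w)=\alpha(1+w-\alpha w)-\Lambda\big(J(w)+\alpha w\big)$$

satisfies $H(w_0)=H'(w_0)=0$. Hence $H\ge0$ on the whole curve.

The equation $H'(w_0)=0$ reads $\alpha(1-\alpha)=\Lambda(J'(w_0)+\alpha)$. Since $J'>-1$, it forces $\alpha<1$.

By Step 3, the inequality

$$\alpha(1+w-\alpha w)\ge\Lambda(J+\alpha w)\tag{15}$$

holds at every venue with $J>0$. The endpoint $z=0$ of the curve gives $2-\alpha\ge\Lambda$, which implies (15) when $J=0$ and $w\le1$. Combining (10), (11), and (15), we obtain

$$(\Lambda+\alpha)\,S((1-\alpha)w)\ge\Lambda\,S(w).\tag{16}$$

This inequality does not depend on the monetary unit and is trivial at $w=0$. It therefore holds for every offer at every venue, with the same $\alpha$.

When $\kappa=1$, we have $J=0$. Then (15) and (16) hold for every $\alpha\in(0,1)$, with $2-\alpha$ in place of $\Lambda$.

*Step 5: Part (ii).* Consider the feasible policy $\delta'=\delta^*+\alpha(1-\epsilon-\delta^*)$. It satisfies $1-\delta'\ge(1-\alpha)(1-\delta^*)$. Averaging (16) over venues gives $(\Lambda+\alpha)\Phi(\delta')\ge\Lambda\Phi(\delta^*)$.

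Optimality of $\delta^*$ then implies $(\Lambda+\alpha)\delta^*\ge\Lambda\delta'$. This rearranges to

$$\delta^*\ge(1-\epsilon)\frac\Lambda{1+\Lambda}.$$

Now let $\epsilon\le(1-\alpha)/3$, and suppose $\delta^*<\underline\delta(\kappa)\le2/3$. Then $\delta'=\delta^*+\alpha(1-\delta^*)$ is feasible. The same calculation gives $\delta^*\ge\Lambda/(1+\Lambda)$, a contradiction.

For $\kappa=1$, apply this last argument with $2-\alpha$ in place of $\Lambda$, and let $\alpha\downarrow0$. It gives $\delta^*\ge2/3$ for every $\epsilon<1/3$.

*Step 6: Part (iii).* For $w,z\in(0,1)$, let $A=z(1-w)+z^2w$. Define a *two-class venue* by

$$Y=\begin{cases}\dfrac{1+wz}{1+z}&\text{with probability }1-A,\\[2mm] w+\dfrac{1-w}z&\text{with probability }A.\end{cases}$$

It is realized by a uniform $\theta$ and two values of $\beta$. Direct substitution gives

$$D(t)=\max\{1-t,\ A-z^2t,\ 0\},$$

$$2\sqrt{\pi(w')}=\max\{1-w',\ 1-w+z(w-w'),\ 0\}.$$

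By Proposition 3, $S(w')=p(w')=(1+w')/2$ for $w'<w$, and $S(w)=1-z(1-w)/2$.

Take $(w,z)=(w_0,z_0)$. Equality in (12) says that the two values of $Y$ have ratio $\kappa$. Scale the ADs' values so that $r=(1+\Lambda)w_0$. The offer $w_0$ is then feasible and corresponds to the share $\underline\delta(\kappa)$.

By (14), a lower offer $(1-\alpha')w_0$ with $0<\alpha'\le1$ earns

$$\tfrac12w_0(\Lambda+\alpha')(1+w_0-\alpha'w_0)\le\tfrac12w_0\Lambda(1+w_0+J_0).$$

The right side is the revenue at $w_0$. So some optimal offer is at least $w_0$, which proves (iii).

*Step 7: Part (iv).* Formula (5) gives $\Lambda(1)=2$, and Step 4 gives $\Lambda(\kappa)<2$ for $\kappa>1$. If $\kappa>1$ increases, the new curve has a point with the same $w_0$ and a strictly larger $J$. Since $\Psi$ is strictly decreasing in $J$, so is $\Lambda$ in $\kappa$.

At the minimizer, $\Lambda\ge\psi(1,w_0,J_0)=1/(w_0+J_0)\ge1$. Choosing $z=1/(2d)$ in (5) shows that $\Lambda\to1$ as $\kappa\to\infty$.

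As $d\downarrow0$, the function in (5) equals $2-2\sqrt{2dz(1-z^2)}+O(d)$, uniformly in $z$. The maximum of $z(1-z^2)$ is $2/3^{3/2}$. So $\Lambda=2-4\cdot3^{-3/4}\sqrt d+O(d)$, and the expansion of $\underline\delta$ follows. ∎

### F. Proof of Proposition 6

*Part (i).* By Propositions 1 and 4, the quantities $r$, $\iota\ge0$, and $\varphi_a^*$ are non-decreasing in $\gamma$. By (6), it suffices to show that

$$W=r\varphi_a^*-\mathbb E[x;\,x<p_f^*]$$

is non-decreasing in $r$.

Let $f$ be the density of $x$, and let $\bar x\le\infty$ be the top of its support. Identify the price $\infty$ with $\bar x$. Since $f$ is non-increasing and $f/D$ is non-decreasing, $f$ is positive and continuous on $(0,\bar x)$.

For $w<\bar x$, the first-order condition is $p(w)-D(p(w))/f(p(w))=w$. For $w\ge\bar x$, we have $p(w)=\bar x$. Because $D/f$ is non-increasing and $p(w)\ge w$ for $w<\bar x$, the map $p(\cdot)$ is $1$-Lipschitz.

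Take $r<r'$, with equilibria $(w,p,\varphi)$ and $(w',p',\varphi')$. Then $p\le p'$, and

$$W'-W=(r'-r)\varphi+\int_p^{p'}(r'-t)f(t)\,dt.\tag{17}$$

Suppose $w'=\epsilon r'$. Then $p'-p\le(w'-w)_+\le\epsilon(r'-r)$. Since $tf(t)\le1$, the integral is at least $-\epsilon(r'-r)$. As $\varphi\ge1/2>\epsilon$, (17) is non-negative.

Suppose $w'>\epsilon r'$. It is enough to show that $p'\le r'$. If $w'\ge\bar x$, then $p'=\bar x\le w'\le r'$. Otherwise compare $w'$ with the offer $w'-h$ for small $h>0$. Optimality and the Lipschitz property give

$$(r'-w')\big[D(p'-h)-D(p')\big]\ge hS(w'-h)\ge\frac h2.$$

Letting $h\downarrow0$ yields

$$(r'-w')f(p')\ge\tfrac12\ge D(p')=(p'-w')f(p').$$

Hence $p'\le r'$.

*Part (ii).* Use the two-class venue of Appendix E with $z=1/2$ and $w=\xi<1/8$. Fix any advertising market. Since $G(0+)=0$, there is $\gamma_1<1$ with $G(\gamma_1\lambda)<G(\lambda)/4$. Scale all AD values so that $r=4\xi$ at $\gamma=1$. Then $r+\iota=O(\xi)$ at $\gamma=1$.

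At $\gamma_1$, we have $r<\xi$. So $\varphi_a^*\le(1+\xi)/2$ and $p_f^*\ge1/2$.

At $\gamma=1$, an offer below $\xi$ earns at most $2\xi(1+\xi)<9\xi/4$, while the offer $\xi$ earns more than $9\xi/4$. So $w^*\ge\xi$ and $\varphi_a^*>3/4$.

Thus a fraction of at least $1/4-\xi/2$ of the MUs switch to sponsored access, each with $x\ge1/2$. By (6), the change in $\mathrm{SW}/(\lambda N)$ is at most $-1/8+O(\xi)$. This is negative for small $\xi$. ∎

### G. Proofs of Propositions 7 and 8

Both $G$ and $\widehat G$ are non-decreasing, so $r$ is non-decreasing in $\gamma$. Also, $G(k)/k=\max_{0<t\le1}tP(tk)$ is non-increasing, and so is $\widehat G(k)/k$. Hence $r$ is non-increasing in $\lambda$. Proposition 4 now gives all the claims about $p_f^*$ and $\varphi_a^*$.

Since $c$ is non-decreasing and $P$ is decreasing, $p_a^*$ is non-increasing in $\lambda$.

It remains to prove Proposition 7(ii). With $k=\gamma\lambda$, we have

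$$\lambda p_a^*=kP(c(k))=\frac{k\,G(k)}{c(k)}.\tag{18}$$

If $R$ is strictly increasing on $(0,c_{\rm m}]$, then (18) equals $R(k)$ for $k\le c_{\rm m}$ and $kP(c_{\rm m})$ afterwards. It is therefore strictly increasing.

Otherwise there is $k_1<c_{\rm m}$ with $c(k_1)<k_1$. Let $k_2=\max\{k:G(k)=G(k_1)\}$, which is less than $c_{\rm m}$. Then $c(k_2)=c(k_1)<k_2$, so (18) is strictly greater than $G(k_2)$ at $k_2$.

For $k>k_2$, we have $k_2<c(k)\le k$. So (18) tends to $G(k_2)$ as $k\downarrow k_2$. The advertising price thus jumps down at $\gamma=k_2/\lambda$. ∎
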